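# A Short Proof of Efficiency for Off-Policy Evaluation in Confounded Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits inference for a policy's value when the recorded actions are confounded and their effect passes through an observed mediator. Shi et al. (2022) constructed an estimator for this problem and showed that it attains the semiparametric efficiency bound. We give a short, self-contained proof of their theorem. We write the augmentation in their estimator as an inner product of weights and residuals, and show that the estimating function is unbiased whenever either factor is correct. This one fact gives both the second-order bias of the estimator and an exact formula for the difference between the values of two models, from which the efficiency bound follows. The proof covers stochastic policies, general state spaces, growing trajectory lengths and growing function classes, without sample splitting. It also yields the identification, robustness and coverage results, and a finite-sample bound on the remainder.

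*Keywords:* Off-Policy Evaluation; Unmeasured Confounders; Front-Door Adjustment; Semiparametric Efficiency; Double Robustness.

## 1 Introduction

Off-policy evaluation (OPE) asks how much reward a target policy would earn, given trajectories collected under another policy. Three kinds of estimator are in common use over infinite horizons. Direct estimators plug in a fitted Q-function (Le et al., 2019). Importance sampling estimators reweight the rewards by a density ratio (Liu et al., 2018). Doubly robust estimators use both, and can be efficient (Kallus and Uehara, 2019). In these works the actions are unconfounded.

Shi et al. (2022) allow unmeasured confounders, provided that a mediator satisfying the front-door criterion (Pearl, 2009) is observed. They identify the value and propose an estimator with four nuisance functions and three augmentation terms. Their main result, Theorem 3 of that paper, is that the estimator is asymptotically normal with variance equal to the semiparametric efficiency bound.

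Their proof has three components. The estimator is compared with its oracle version term by term, using a local maximal inequality of Chernozhukov et al. (2014). The value is then differentiated as an infinite sum over paths, and a separate score calculation recovers each augmentation term. Finally, attainment of the bound is referred to an argument of Kallus and Uehara (2019) with submodels of growing dimension. We know of no other proof of this theorem.

For related parameters, the usual alternative is to derive a von Mises expansion and show that its remainder is negligible along submodels (Kennedy, 2022). Second-order remainders for front-door functionals are given by Guo et al. (2023) for one stage and by Breum et al. (2025) for a fixed number of stages. Both build on the influence function of Fulcher et al. (2020). Neither treats the infinite-horizon Markov model, where the influence function at a perturbed model involves the visitation ratio of a perturbed, nonstationary chain.

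Our proof lets the weights and the residuals of the estimating function come from *different* models. A three-line telescoping sum shows that the weights of a model make the function unbiased for that model's value. The residuals of a model do the same. Taking one factor from each of two models then expresses the difference of their values with no remainder. This replaces the path sum and all three score calculations, and no perturbed visitation ratio appears. An explicit one-dimensional submodel attains the bound. An elementary inequality, proved below without chaining, handles the reuse of the data.

The ingredients have earlier sources. Biases of product form were studied by Robins et al. (2008) and Rotnitzky et al. (2021), and the latter also obtain derivatives from unbiasedness. They appear for nested functionals in Chernozhukov et al. (2022), and for unconfounded OPE in Tang et al. (2019) and Kallus and Uehara (2019). Telescoping over time is the argument behind the performance difference lemma of Kakade and Langford (2002). The inequality in Lemma 2 comes from the offset symmetrization of Liang et al. (2015). Our contribution is to put the confounded problem in a form where these ideas give the whole theorem.

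Section 2 sets up the model. Section 3 presents the estimator and the key lemma. Section 4 states the guarantees, and Section 5 concludes. The remaining proofs are in the appendix.

## 2 Preliminaries

### 2.1 Data Generating Process

At time $t$ we observe $O_t=(S_t,A_t,M_t,R_t,S_{t+1})$, consisting of the state, action, mediator, reward and next state. The confounder $U_t$ is hidden. States lie in a standard Borel space, actions and mediators lie in finite sets, and rewards are bounded. We write $O=(S,A,M,R,S')$ for $O_0$. The model of Shi et al. (2022) is the following.

**Assumption 1.** Given $S_t$, the pair $(U_t,O_t)$ is independent of all earlier variables, and its law does not depend on $t$.

**Assumption 2.** Each step is generated by
$$U\sim p_u(\cdot|S),\quad A\sim p_a(\cdot|S,U),\quad M\sim p_0(\cdot|A,S),\quad (R,S')\sim p_{s,r}(\cdot|M,S,U).$$
The probabilities $p_0(m|a,s)$ and $b_0(a|s)=\mathbb P(A=a|S=s)$ are positive.

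Our $p_0$ and $b_0$ are their $p_m$ and $p_a^*$. Let $p^*(\cdot|m,a,s)$ be the observed law of $(R,S')$ given $(M,A,S)=(m,a,s)$, and let $\nu$ be the law of $S_0$.

### 2.2 Problem Formulation

The data are $N\ge2$ independent copies $X_1,\dots,X_N$ of the trajectory $X=(O_0,\dots,O_{T-1})$. Let $P$ be the law of $X$ and $P_N$ the empirical law, and write $Pf=\int f\,dP$.

Fix a target policy $\pi$, possibly stochastic, and $\gamma\in[0,1)$. Let $\mathbb E^\pi$ denote expectation when each $A_t$ is drawn from $\pi(\cdot|S_t)$ regardless of $U_t$. Define
$$V^\pi(s)=\sum_{t\ge0}\gamma^t\,\mathbb E^\pi(R_t|S_0=s),\qquad Q_0(m,a,s)=\mathbb E\{R+\gamma V^\pi(S')|m,a,s\}.$$
The estimand is $\eta=\mathbb E V^\pi(S)$. Let $\omega_0$ be the density of $(1-\gamma)\sum_t\gamma^t\mathbb P^\pi(S_t\in\cdot)$ with respect to $\nu$.

**Assumption 3.** The observed process $\{S_t\}$ is stationary, $p_0,b_0\ge c$, and $\omega_0$ exists with $\omega_0\le C$.

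Shi et al. bound the stationary mass function away from zero. That implies our condition on $\omega_0$, because $\omega_0(s)\le1/\nu(s)$. We read their lower bounds on probabilities as holding at all arguments, which is the usual positivity condition for the front-door formula.

Throughout, $c$ and $C$ are positive constants that depend only on $\gamma$, the numbers of actions and mediators, and the bounds in the assumptions. They do not depend on $N$, $T$ or the state space, so the model may change with $N$.

## 3 Off-Policy Confidence Interval Estimation

We begin with identification, then describe the estimator, and end with the lemma on which the rest of the paper rests.

### 3.1 Identification of $\eta$

Put $q_0(m|s)=\sum_a\pi(a|s)p_0(m|a,s)$.

**Theorem 1.** *Under Assumptions 1 and 2, when the system follows $\pi$, the law of $(R_t,S_{t+1})$ given $S_t=s$ and the past is*
$$K(\cdot|s)=\sum_{m,a}q_0(m|s)\,b_0(a|s)\,p^*(\cdot|m,a,s).$$
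*Hence $\eta=\sum_{t\ge0}\gamma^t\int r_t\prod_{j=0}^tK(dr_j,ds_{j+1}|s_j)\,\nu(ds_0)$.*

For bounded $f$, let $Bf(s)=\mathbb E^\pi\{R_0+\gamma f(S_1)|S_0=s\}$. Then $BV^\pi=V^\pi$, and Theorem 1 gives
$$Bf(s)=\sum_{m,a}q_0(m|s)\,b_0(a|s)\,\mathbb E\{R+\gamma f(S')|m,a,s\}.\tag{1}$$
The series $\sum_t\gamma^t\mathbb E^\pi\{(Bf-f)(S_t)|S_0=s\}$ telescopes to $V^\pi(s)-f(s)$. Set $\Delta_f=(1-\gamma)^{-1}\omega_0\cdot(Bf-f)$. Integrating the series against $\nu$, without and with absolute values, gives
$$\eta-\mathbb Ef(S)=\mathbb E\Delta_f(S),\qquad \mathbb E|V^\pi(S)-f(S)|\le\mathbb E|\Delta_f(S)|.\tag{2}$$

### 3.2 The Estimator

Let $g=(Q,p,b,\omega)$ be a candidate for $g_0=(Q_0,p_0,b_0,\omega_0)$. Define
$$q(m|s)=\sum_a\pi(a|s)p(m|a,s),\quad \bar Q(m,s)=\sum_ab(a|s)Q(m,a,s),\quad V_g(s)=\sum_mq(m|s)\bar Q(m,s).$$
By (1), $V_{g_0}=V^\pi$. Define the weights and residuals, each in three blocks, by
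$$W_g(O)=\frac{\omega(S)}{1-\gamma}\begin{pmatrix}q(M|S)/p(M|A,S)\\ \pi(A|S)/b(A|S)\\ \{q(m|S)\}_m\end{pmatrix},\qquad D_g(O)=\begin{pmatrix}R+\gamma V_g(S')-Q(M,A,S)\\ \bar Q(M,S)-\sum_mp(m|A,S)\bar Q(m,S)\\ \{Q(m,A,S)-\bar Q(m,S)\}_m\end{pmatrix}.$$
The third block has one entry for each mediator value. The three blockwise inner products are exactly the augmentation terms $\psi_1,\psi_2,\psi_3$ of Shi et al. We abbreviate $W_{g_0},D_{g_0}$ to $W_0,D_0$. Neither $V_g$ nor $D_g$ involves $\omega$.

For two candidates $g$ and $g'$, put
$$\Psi_{g,g'}(X)=V_{g'}(S_0)+\frac1T\sum_{t=0}^{T-1}W_g(O_t)^\top D_{g'}(O_t).$$
Let $\hat g=(\hat Q,\hat p,\hat b,\hat\omega)$ be fitted on the same $N$ trajectories. The estimator and confidence interval of Shi et al. are
$$\hat\eta=P_N\Psi_{\hat g,\hat g},\qquad \hat\eta\pm z_{\alpha/2}N^{-1/2}\hat\sigma.$$
Here $\hat\sigma^2$ is the empirical variance of the values $\Psi_{\hat g,\hat g}(X_i)$, and $z_{\alpha/2}$ is the upper $\alpha/2$ normal quantile.

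### 3.3 The Key Lemma

**Lemma 1.** *Suppose Assumptions 1 and 2 hold.*

*(a) If $W_g$ is bounded, then $W_g(O_t)^\top D_0(O_t)$ has mean zero given $S_t$ and the past. Hence $P\Psi_{g,g_0}=\eta$.*

*(b) If Assumption 3 also holds and $g$ is bounded, then $\mathbb E(W_0^\top D_g|S)=\Delta_{V_g}(S)$. Hence $P\Psi_{g_0,g}=\eta$.*

*Proof.* (a) The three blocks of $D_0$ have mean zero given $(M,A,S)$, $(A,S)$ and $S$, respectively. The matching blocks of $W_g$ are functions of these same variables. Assumption 1 lets us condition on the past as well.

(b) Fix $S=s$ and write $\langle x,y\rangle=\sum_{m,a}x(m|s)y(a|s)Q(m,a,s)$, so that $V_g(s)=\langle q,b\rangle$. The first weight changes the law of $(M,A)$ from $p_0b_0$ to $q_0b_0$. The second changes the law of $A$ from $b_0$ to $\pi$. So by (1), up to the common factor $\omega_0(s)/(1-\gamma)$, the blocks have conditional means
$$\underbrace{BV_g(s)-\langle q_0,b_0\rangle}_{\text{first}},\qquad \underbrace{\langle q_0,b_0\rangle-\langle q_0,b\rangle}_{\text{third}},\qquad \underbrace{\langle q_0,b\rangle-\langle q,b\rangle}_{\text{second}}.$$
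These add up to $BV_g(s)-V_g(s)$. By stationarity and (2), $P\Psi_{g_0,g}=\mathbb EV_g(S)+\mathbb E\Delta_{V_g}(S)=\eta$. ∎

The lemma has two consequences. The first is a formula for the bias. Since $\Psi_{g,g_0}$, $\Psi_{g_0,g}$ and $\Psi_{g_0,g_0}$ all have mean $\eta$,
$$P\Psi_{g,g}-\eta=P(\Psi_{g,g}-\Psi_{g,g_0}-\Psi_{g_0,g}+\Psi_{g_0,g_0})=\mathbb E\{(W_g-W_0)^\top(D_g-D_0)\}.\tag{3}$$

The second compares two models. Take any other model satisfying Assumptions 1 and 2, stationary or not, with trajectory law $P_\theta$ and value $\eta_\theta$. Let $g_\theta=(Q_\theta,p_\theta,b_\theta,\omega_0)$ collect its nuisance functions, the last entry being an unused placeholder. The function $\Psi_{g_0,g_\theta}$ has mean $\eta_\theta$ under $P_\theta$, by (a) applied in that model. It has mean $\eta$ under $P$, by (b). Therefore
$$\eta_\theta-\eta=(P_\theta-P)\Psi_{g_0,g_\theta}.\tag{4}$$
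Identity (3) controls the estimator, and identity (4) determines the efficiency bound.

## 4 Statistical Guarantees

We let $N\to\infty$, with $T$ either bounded or growing at any rate. Regard $g(s)$ as the finite vector of all values of the four functions at state $s$, and put $\|g\|^2=\int|g(s)|^2\nu(ds)$. We use the same norm for each component.

**Assumption 4.** The components of $\hat g$ lie in nonrandom classes bounded by $C$, and $\hat p,\hat b\ge c$. For every finitely supported probability measure $\mu$ and every $\varepsilon\in(0,1]$, each class has an $\varepsilon$-net in $L_2(\mu)$ of size at most $(C/\varepsilon)^v$, where $1\le v=O(N^\kappa)$ for some $\kappa<1/2$.

This is the VC type condition of Shi et al. As usual, we take suprema over these classes to be measurable.

**Theorem 2 (Robustness).** *Suppose Assumptions 1–4 hold and $\|\hat p-p_0\|=o_p(1)$. If either $\|\hat\omega-\omega_0\|=o_p(1)$ or $\|\hat Q-Q_0\|+\|\hat b-b_0\|=o_p(1)$, then $\hat\eta-\eta=o_p(1)$.*

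Taking $\hat\omega=0$ or $\hat Q=0$ gives the corresponding results for the direct and importance sampling estimators. Efficiency requires a rate.

**Assumption 5.** $\|\hat g-g_0\|=o_p(N^{-1/4})$.

By Markov's inequality, this follows from the $L_2$ rate $N^{-\kappa^*}$ with $\kappa^*>1/4$ assumed by Shi et al.

Let $\xi=W_0^\top D_0$ and
$$\phi=\Psi_{g_0,g_0}-\eta=\{V^\pi(S_0)-\eta\}+\frac1T\sum_{t=0}^{T-1}\xi(O_t).$$
The $T+1$ terms on the right are uncorrelated by Lemma 1(a). Thus
$$\sigma_T^2:=P\phi^2=\operatorname{Var}V^\pi(S)+T^{-1}\operatorname{Var}\xi(O).$$
As in Shi et al., the efficiency bound is the supremum of the Cramér–Rao bounds of all regular parametric submodels. Appendix A.1 gives the definition.

**Theorem 3 (Efficiency).** *Suppose Assumptions 1–4 hold.*

*(i) There is a random variable $Z\ge0$ with $\mathbb EZ\le Cv\log N/N$ such that*
$$|\hat\eta-\eta-P_N\phi|\le C\|\hat g-g_0\|^2+Z.$$
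*Under Assumption 5, therefore, $\sqrt N(\hat\eta-\eta)=\sqrt NP_N\phi+o_p(1)$. This converges in law to $\mathcal N(0,\sigma^2)$ whenever $\sigma_T\to\sigma\ge0$.*

*(ii) For every $T$, the semiparametric efficiency bound for $\eta$ equals $\sigma_T^2$.*

Two comments may help in reading the theorem. First, for a fixed model, the limiting variance is $\sigma_T^2$ when $T$ is fixed and $\operatorname{Var}V^\pi(S)$ when $T\to\infty$. Parts (i) and (ii) thus contain the full efficiency theorem of Shi et al. Second, the inequality in (i) holds in finite samples. It explains the thresholds $1/4$ and $1/2$ in the assumptions, since each makes one of its two terms $o_p(N^{-1/2})$.

**Theorem 4 (Validity).** *Suppose Assumptions 1–5 hold and $\sigma_T$ is bounded away from zero. Then the confidence interval covers $\eta$ with probability tending to $1-\alpha$.*

Shi et al. leave nondegeneracy implicit in their coverage theorem. Some such condition is needed: if the rewards and $\hat Q$ vanish identically, the interval is $\{0\}$ and always covers. Theorem 3 does not use it.

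## 5 Discussion

We close with three points about scope. First, the expansion in Theorem 3(i) holds for each target policy that satisfies the assumptions. Joint normality for finitely many policies follows by the Cramér–Wold device. Second, stationarity is assumed only at the true model. As in Shi et al., the initial law varies freely in the submodels, so the bound is for an analyst who does not impose stationarity as a constraint. Third, the mediator space is finite, as in their proofs. We do not treat the extensions to continuous mediators and average rewards that they outline.

## Appendix A: Technical Definitions and Proofs

### A.1 Definition of the Efficiency Bound

Let $k(\cdot|s)$ be the law of $(A,M,R,S')$ given $S=s$. Specifying $k$ is the same as specifying $b_0$, $p_0$ and $p^*$.

A parametric submodel is a family $(\nu_\theta,k_\theta)$, indexed by $\theta\in\mathbb R^d$ near zero, that equals $(\nu,k)$ at zero. Its members have positive action and mediator probabilities and a common reward bound. Each member arises from a model satisfying Assumptions 1 and 2. Indeed, draw $U$ from the action law, set $A=U$, and let $U$ take the place of $A$ in the conditional law of $(R,S')$. Theorem 1 then determines $\eta_\theta$.

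The submodel is regular, with score $\dot\ell\in L_2(P)^d$, if $I=P\dot\ell\dot\ell^\top$ is nonsingular and
$$\sup_{|f|\le1}\big|(P_\theta-P)f-\theta^\top P(f\dot\ell)\big|=o(|\theta|).\tag{5}$$
Taking $f=1$ shows that $P\dot\ell=0$. Differentiability in quadratic mean implies (5), by squaring the expansion of the root density, so all the usual regular submodels are included.

The Cramér–Rao bound of the submodel is $\dot\eta^\top I^{-1}\dot\eta$, where $\dot\eta$ is the gradient of $\eta_\theta$ at zero. We prove below that this gradient exists.

### A.2 Proof of Theorem 1

Since $M$ is independent of $U$ given $(A,S)$,
$$p^*(\cdot|m,a,s)=\mathbb E\{p_{s,r}(\cdot|m,s,U)|A=a,S=s\}.$$
Averaging over $a\sim b_0(\cdot|s)$ gives $\mathbb E\{p_{s,r}(\cdot|m,s,U)|S=s\}$. Under $\pi$ and given $S=s$, the mediator has law $q_0(\cdot|s)$ and is independent of $U$. Averaging over $m\sim q_0(\cdot|s)$ therefore gives the law of $(R,S')$ under $\pi$, which is thus $K$. By Assumption 1, these kernels multiply along a trajectory. ∎

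### A.3 A Uniform Bound for the Sampling Error

**Lemma 2.** *Let $\mathcal F$ be a class of functions bounded by $1$ that, for every sample, has a $1/N$-net in $L_1(P_N)$ of size at most $n$. Then there is $Z\ge0$ with $\mathbb EZ\le2\{4+\log(4n)\}/N$ such that, for all $f\in\mathcal F$,*
$$P_Nf^2\le3Pf^2+2Z,\qquad |(P_N-P)f|\le2Pf^2+2Z.$$

*Proof.* Let $\mathcal H=\{0\}\cup\{f,-f,f^2:f\in\mathcal F\}$ and
$$Z=\sup_{h\in\mathcal H}\big\{(P_N-P)h-\tfrac12(P_N+P)h^2\big\}.$$
Taking $h=f^2$ and using $f^4\le f^2$ gives the first inequality. Taking $h=\pm f$ and inserting the first inequality gives the second.

To bound $\mathbb EZ$, replace $P$ by the empirical law of an independent sample $X_1',\dots,X_N'$, using Jensen's inequality. Swapping $X_i$ with $X_i'$ reverses the sign of the $i$th linear term and preserves the quadratic terms. So, with independent uniform signs $e_i$,
$$\mathbb EZ\le\frac2N\,\mathbb E\sup_{h\in\mathcal H}L_h,\qquad L_h=\sum_{i=1}^N\big\{e_ih(X_i)-\tfrac12h(X_i)^2\big\}.$$
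Condition on the sample. The class $\mathcal H$ has a $2/N$-net of size at most $4n$. Since $x\mapsto\pm x-x^2/2$ is $2$-Lipschitz on $[-1,1]$, restricting the supremum to this net loses at most $4$. For each $h$, the inequality $\cosh x\le e^{x^2/2}$ gives $\mathbb E\exp(L_h)\le1$. Hence, over the net,
$$\mathbb E\max_hL_h\le\log\sum_h\mathbb E\exp(L_h)\le\log(4n).\qquad∎$$

We apply the lemma to $f_g=\Psi_{g,g}-\Psi_{g_0,g_0}$. Here $g$ ranges over the product $\mathcal G$ of the four classes, restricted to $p,b\ge c$. The restriction at most doubles the radius of a net.

The entries of $V_g$, $D_g$ and $W_g$ are polynomials with bounded coefficients in $R$, $g(S)$, $g(S')$ and, for $W_g$ only, $1/p$ and $1/b$. They are therefore bounded and Lipschitz in $(g(S),g(S'))$. For $g,g'\in\mathcal G\cup\{g_0\}$ this gives $|\Psi_{g,g}|\le C$ and
$$|f_g(X)-f_{g'}(X)|\le C\int|g-g'|\,d\mu_X,\qquad \mu_X=\frac12\delta_{S_0}+\frac1{2T}\sum_{t=1}^T\delta_{S_t}.\tag{6}$$
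Stationarity gives $\mathbb E\mu_X=\nu$, so Jensen's inequality yields $Pf_g^2\le C\|g-g_0\|^2$.

Next apply Assumption 4 to the measure $N^{-1}\sum_i\mu_{X_i}$, multiplied by the uniform law on the action and mediator arguments. By (6), the product of four nets of radius $1/(CN)$ gives a $1/N$-net of $\{f_g\}$ in $L_1(P_N)$, of size at most $(CN)^{4v}$.

For fixed $\lambda\in(0,1]$, Lemma 2 applied to $\{\lambda f_g/C\}$ now provides $Z_\lambda\ge0$ with $\mathbb EZ_\lambda\le Cv\log N/N$ such that, for all $g\in\mathcal G$,
$$|(P_N-P)f_g|\le C\lambda\|g-g_0\|^2+Z_\lambda/\lambda,\qquad P_Nf_g^2\le C\|g-g_0\|^2+Z_1.\tag{7}$$
In particular (7) holds at $g=\hat g$. Since $\kappa<1/2$, we have $Z_\lambda=o_p(N^{-1/2})$.

### A.4 Proof of Theorem 2

We use the decomposition
$$\hat\eta-\eta=P_N\phi+(P_N-P)f_{\hat g}+Pf_{\hat g}.\tag{8}$$
The first term is $o_p(1)$ because $\phi$ is bounded and centered. The second is $o_p(1)$ by (7) with $\lambda=N^{-1/4}$.

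The third term is the bias (3). The first and third blocks of $W_g$ depend only on $(\omega,p)$, while $D_g$ depends only on $(Q,b,p)$. The second block of $W_g$ is a function of $(A,S)$ that depends only on $(\omega,b)$. Given $(A,S)$, the second block of $D_g-D_0$ has mean $\sum_m(p_0-p)(m|A,S)\bar Q(m,S)$. The Cauchy–Schwarz inequality, applied block by block, therefore gives
$$|Pf_g|\le C\big(\|\omega-\omega_0\|+\|p-p_0\|\big)\big(\|Q-Q_0\|+\|b-b_0\|+\|p-p_0\|\big).\tag{9}$$
At $g=\hat g$, both factors are bounded and one of them is $o_p(1)$. ∎

### A.5 Proof of Theorem 3

Part 1 proves (i). Part 2 shows that no Cramér–Rao bound exceeds $\sigma_T^2$, and Part 3 exhibits one that equals it.

**Part 1.** In (8), bound the second term by (7) with $\lambda=1$ and the third by (9). This is the inequality in (i), and its right side is $o_p(N^{-1/2})$ under Assumption 5. Since $|\phi|\le C$ uniformly in $N$ and $T$, the limit law follows from Lindeberg's theorem if $\sigma>0$ and from Chebyshev's inequality if $\sigma=0$.

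**Part 2.** Fix a regular submodel. The functions $F_\theta=\Psi_{g_0,g_\theta}$ are uniformly bounded, so (4) and (5) give
$$\eta_\theta-\eta=\theta^\top P(F_\theta\dot\ell)+o(|\theta|).$$
We claim that $P|F_\theta-F_0|\to0$. Given the claim, dominated convergence yields $\dot\eta=P(F_0\dot\ell)=P(\phi\dot\ell)$. Then $\dot\eta^\top I^{-1}\dot\eta$ is the squared $L_2(P)$ norm of the projection of $\phi$ onto the span of $\dot\ell$. It is therefore at most $P\phi^2=\sigma_T^2$.

To prove the claim, let $Y$ be a function of $O$, bounded uniformly in $\theta$, and let $H$ be a subvector of $O$ with $\mathbb E_\theta(Y|H)=0$. If $h$ is the sign of $\mathbb E(Y|H)$, then (5) gives
$$\mathbb E|\mathbb E(Y|H)|=(P-P_\theta)(hY)=O(|\theta|).$$
We apply this to each nuisance function.

- Take $Y=\mathbf 1\{A=a\}-b_\theta(a|S)$ and $H=S$. Then $\mathbb E|(b_\theta-b_0)(a|S)|\to0$.
- Take $Y=\mathbf 1\{M=m\}-p_\theta(m|A,S)$ and $H=(A,S)$. Then $\mathbb E|(p_\theta-p_0)(m|A,S)|\to0$.
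- Take $Y=W_0^\top D_{g_\theta}$ and $H=S$, as Lemma 1(a) allows. Lemma 1(b) and the inequality in (2) give $\mathbb E|(V_{g_\theta}-V^\pi)(S)|\to0$. By stationarity the same holds at $S'$.
- Take $Y=R+\gamma V_{g_\theta}(S')-Q_\theta(H)$ and $H=(M,A,S)$. Here $\mathbb E(Y|H)=(Q_0-Q_\theta)(H)+\gamma\mathbb E\{(V_{g_\theta}-V^\pi)(S')|H\}$, so $\mathbb E|(Q_\theta-Q_0)(H)|\to0$.

Every pair $(m,a)$ has probability at least $c^2$ given $S$, so $\int|g_\theta-g_0|\,d\nu\to0$. As in (6), $|F_\theta-F_0|\le C\int|g_\theta-g_0|\,d\mu_X$. This needs no lower bound on $p_\theta$ or $b_\theta$, because the weights stay fixed at $W_0$. Taking expectations proves the claim.

**Part 3.** If $\sigma_T=0$, Part 2 already gives (ii). Otherwise we use the standard linear tilt (van der Vaart, 2000, Chapter 25):
$$d\nu_\theta=\{1+\theta(V^\pi-\eta)\}\,d\nu,\qquad dk_\theta=(1+\theta\xi/T)\,dk.$$
Both have total mass one, the second by Lemma 1(a). For small $|\theta|$ both factors exceed $1/2$, so positivity is preserved and this is a submodel. Uniformly in $X$,
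$$\frac{dP_\theta}{dP}=\big[1+\theta\{V^\pi(S_0)-\eta\}\big]\prod_{t=0}^{T-1}\Big\{1+\frac{\theta\,\xi(O_t)}T\Big\}=1+\theta\phi+O(\theta^2).$$
The submodel is thus differentiable in quadratic mean with score $\phi$. By Part 2, its Cramér–Rao bound is $(P\phi^2)^2/P\phi^2=\sigma_T^2$. ∎

### A.6 Proof of Theorem 4

Let $\tilde\sigma^2=P_N\phi^2-(P_N\phi)^2$. Since $\phi$ is bounded, Chebyshev's inequality gives $\tilde\sigma^2-\sigma_T^2=o_p(1)$. The triangle inequality for the empirical standard deviation and (7) give
$$|\hat\sigma-\tilde\sigma|\le(P_Nf_{\hat g}^2)^{1/2}=o_p(1).$$
Hence $\hat\sigma/\sigma_T\to1$ in probability. By Theorem 3(i), Lindeberg's theorem and Slutsky's lemma, $\sqrt N(\hat\eta-\eta)/\hat\sigma$ converges in law to $\mathcal N(0,1)$. ∎
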